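# Min-Max Correlation Clustering with Outliers: Outlier Factor 2+ε or Disagreement Factor 3+ε

Claude

*Autonomous unpublished manuscript*

**Abstract:** In min-max disagreements with outliers, the edges of a complete graph are labeled "+" or "−". One may discard $r$ vertices and must cluster the rest so that the largest number of disagreements at a vertex is minimized. Ji, Li, Liang, and Zhang gave a $(1/\delta,7/(1-14\delta))$-bi-criteria approximation, whose outlier factor always exceeds 14 and whose disagreement factor always exceeds 7. We give two deterministic algorithms, each polynomial-time for fixed $\varepsilon\in(0,1]$. The first is a $(2+\varepsilon,O(\varepsilon^{-3}))$-bi-criteria approximation. Under the Unique Games Conjecture, every constant outlier factor below 2 is NP-hard to attain, whatever the disagreement factor. The second is an $(O(\varepsilon^{-2}),3+\varepsilon)$-bi-criteria approximation. With another choice of its parameter it attains $(12,6.12)$, which improves both earlier factors for every $\delta$.

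**Key words:** min-max disagreements; outliers; bi-criteria approximation; LP-rounding; local ratio

## 1 Introduction

The correlation clustering problem of Bansal et al. [1] asks for a partition of a complete graph whose edges are marked positive or negative. A positive edge between two clusters, or a negative edge inside one, is a disagreement. The original objective counts all disagreements.

Min-max disagreements, due to Puleo and Milenkovic [2], count them only at the worst vertex. The first approximation ratio, 48, was lowered to 7 by Charikar et al. [3] and to 5 by Kalhan et al. [4], all through LP-rounding. By comparing neighborhoods directly, Heidrich et al. [5] reached 4 and Cao et al. [6] reached 3.

Outliers were brought to correlation clustering by Devvrit et al. [7], for the total number of disagreements. Ji et al. [8] considered them under the min-max objective. For $\delta\in(0,1/14)$, their algorithm discards at most $r/\delta$ vertices and has cost at most $7/(1-14\delta)$ times the optimum with $r$ outliers. We know of no better published guarantee. They also gave a 21-approximation for a variant with penalties.

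Cluster vertex deletion is the special case in which no disagreement is allowed. Fiorini et al. [9] obtained ratio $9/4$ by exploiting twins and the vertices that distinguish non-twins. Aprile et al. [10] obtained ratio 2, and showed that $\mathrm{poly}(1/\varepsilon)$ rounds of the Sherali–Adams hierarchy have integrality gap $2+\varepsilon$. These arguments rest on small subgraphs that force deletions. Once disagreements are allowed, a small subgraph may force no deletion at all.

Our contributions, all for complete graphs, are the following.

(1) For every integer $k\ge4$, we give a $(2+8/(k-3),\,24k^3)$-bi-criteria approximation that runs in time $N^{O(k)}$ on $N$ vertices (Theorem 1). The limit 2 cannot be lowered unless vertex cover can be approximated within a constant below 2. The main new step splits a neighborhood into few short lists that carry almost no fractional disagreement. A structural theorem of Ref. [10] then applies to each list.

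(2) For every fixed rational $\lambda>1$, we give a combinatorial polynomial-time $(\alpha(\lambda),\lambda^2+2\lambda)$-bi-criteria approximation (Theorem 2), where
$$\alpha(\lambda)=1+\frac{2\lambda^2(2\lambda-1)}{(\lambda-1)^2(\lambda+1)}.\tag{1}$$
As $\lambda\to1$, the disagreement factor tends to 3, the best published ratio without outliers. The clustering rule is adapted from Ref. [6]. The new step converts each failure of the rule into a lower bound on the number of outliers.

(3) We derive a randomized $(3+\varepsilon)$-approximation that discards at most $r$ vertices, in time exponential only in $r$. We also observe that the penalty variant reduces to the problem without outliers, and so has a 3-approximation.

Section 2 fixes notation and states the result we need from Ref. [10]. Sections 3 and 4 present the two algorithms, Section 5 treats penalties, and Section 6 concludes.

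## 2 Min-Max Disagreements and Cluster Vertex Deletion

Let $G=(V,E)$ be a marked complete graph with $N$ vertices, and let $G^+=(V,E^+)$ be the graph of its positive edges. For $S\subseteq V$ and $p,q\in S$, put
$$\Gamma_S[q]=\{q\}\cup\{x\in S:(x,q)\in E^+\},\qquad d_S(p,q)=|\Gamma_S[p]\,\triangle\,\Gamma_S[q]|.$$
The function $d_S$ satisfies the triangle inequality. If $\mathcal C$ is a clustering of $S$ and $q\in C\in\mathcal C$, the number of disagreements at $q$ is
$$\mathrm{dis}_q(\mathcal C,S)=|\Gamma_S[q]\,\triangle\,C|.$$
The *cost* of $\mathcal C$ is the largest of these numbers, or 0 if $S=\varnothing$. Restricting a clustering to a subset never raises its cost. For a vector $c$ indexed by vertices, we write $c(S)=\sum_{q\in S}c_q$.

**Definition 1 (Min-max disagreements with outliers)** Given $G$ and an integer $r\ge 0$, find a set $O$ of at most $r$ vertices and a clustering of $V\setminus O$ of minimum cost. This cost is denoted by $\mathrm{OPT}$.

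By the remark on restriction, requiring exactly $r\le N$ outliers, as in Ref. [8], gives the same optimum.

**Definition 2 (Bi-criteria approximation)** An $(\alpha,\beta)$-bi-criteria approximation algorithm returns a set $O$ with $|O|\le\alpha r$ and a clustering of $V\setminus O$ of cost at most $\beta\cdot\mathrm{OPT}$.

A *deletion set* of an unmarked graph $H$ is a vertex set whose removal leaves a disjoint union of cliques. Let $\mathrm{cvd}(H,c)$ be the minimum $c$-weight of a deletion set. Two distinct vertices are *twins* if their closed neighborhoods are equal.

**Lemma 1 (Aprile et al. [10, Theorem 2])** Let $H$ be a graph without twins, and let $v$ be any vertex of $H$. There is a nonzero vector $c\in\mathbb Z_{\ge0}^{V(H)}$ for which one of the following holds:

(1) $c(V(H))\le2\,\mathrm{cvd}(H,c)$;

(2) $c(V(H))\le2\,\mathrm{cvd}(H,c)+1$, and $c_q\ge1$ for every $q$ in the closed neighborhood of $v$.

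In Ref. [10], $c$ is defined on the vertices within distance two of $v$; we have extended it by zero. We use the following consequence.

**Lemma 2** Let $D$ be a random deletion set of a graph $H$, with $\Pr[q\in D]\le a_q<1/2$ for every vertex $q$. Let $Q$ consist of a vertex $v$ and some of its neighbors. If no two vertices of $Q$ are twins in $H$, then
$$\sum_{q\in Q}(1-2a_q)\le1.$$

**Proof** Keep one vertex from each twin class, including all of $Q$, and let $H'$ be the induced subgraph. Each closed neighborhood in $H$ is a union of twin classes, so $H'$ has no twins. Take $c$ from Lemma 1 for $H'$ and $v$. Since $D\cap V(H')$ is a deletion set of $H'$, we have $\mathrm{cvd}(H',c)\le\sum_qc_qa_q$. Hence
$$0<\sum_{q\in V(H')}c_q(1-2a_q)\le c(V(H'))-2\,\mathrm{cvd}(H',c).$$
This excludes case (1). In case (2), the right side is at most 1 and $c_q\ge1$ on $Q$, which gives the claim. ■

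## 3 Min-Max Disagreements with $(2+\varepsilon)r$ Outliers

Throughout this section, $k\ge4$ is a fixed integer.

### 3.1 Formulation

Let the integer $\phi\ge0$ be a guess for $\mathrm{OPT}$. We use three kinds of variables.

(1) $Y_q$ indicates that $q$ is an outlier.

(2) $Z_{pq}=Z_{qp}$ indicates that $(p,q)$ is a disagreement between non-outliers.

(3) There is a variable $X_{\sigma,D}$ for each sequence $\sigma=(q_1,\dots,q_m)$ of $m\le2k+1$ distinct vertices and each deletion set $D$ of the induced graph $G^+[\sigma]$.

All variables lie in $[0,1]$ and satisfy
$$
\begin{aligned}
&\sum_{q\in V}Y_q\le r,\\
&\sum_{p\ne q}Z_{pq}\le\phi,&&\forall q\in V,\\
&\sum_DX_{\sigma,D}=1,&&\forall\sigma,\\
&\sum_{D\ni q_i}X_{\sigma,D}\le Y_{q_i}+\sum_{j<i}Z_{q_jq_i},&&\forall\sigma=(q_1,\dots,q_m),\ 1\le i\le m.
\end{aligned}\tag{2}
$$

Formula (2) has size $N^{O(k)}$, and it is feasible for $\phi=\mathrm{OPT}$. To see this, read $Y$ and $Z$ from an optimal solution. For each $\sigma$, let $D$ contain those $q_i$ for which the right side of the last constraint is at least 1. The other vertices of $\sigma$ are non-outliers with no disagreement among them. Thus $D$ is a deletion set, and we may put $X_{\sigma,D}=1$.

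### 3.2 Algorithm

Given $\phi$ and a solution of Formula (2), set
$$F=2k\phi,\qquad\rho=kF=2k^2\phi,\qquad\Lambda=3k\rho.$$
A positive edge $(p,q)$ is *costly* if $Z_{pq}>1/(2k)$. It is *covered* if $2Y_p+2Y_q\ge1-2/k$. Every vertex lies on at most $F$ costly edges.

For $q\in U\subseteq V$, define
$$B_U(q)=\{p\in\Gamma_U[q]:d_U(p,q)\le\rho\},\qquad m_U(q)=|\{p\in B_U(q):Y_p\ge Y_q\}|,$$
and let $M(U)=\max_{q\in U}m_U(q)$. Note that $q\in B_U(q)$, and that $p\in B_U(q)$ if and only if $q\in B_U(p)$.

As in Refs. [7, 8], the algorithm first discards vertices with large $Y$, but the threshold is now close to $1/2$. It then chooses centers with large balls, in the spirit of Ref. [3], and discards further vertices while it clusters.

**Algorithm 1 Clustering by approximate twins**

1. Find the least integer $\phi\ge0$ for which Formula (2) is feasible, and take a solution.
2. Let $O:=\{q:2Y_q\ge1-3/k\}$ and $U:=V\setminus O$.
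3. **While** $U\ne\varnothing$ and $M(U)>6\rho$, perform Lines 4–8.
4. &emsp;Choose $v\in U$ with $m_U(v)=M(U)$, and let $B:=B_U(v)$.
5. &emsp;Let $A:=\{p\in\Gamma_U[v]\setminus B:(p,v)\text{ is not costly}\}$.
6. &emsp;Let $T:=\{p\in U\setminus(A\cup B):d_U(p,v)\le2\rho\}$.
7. &emsp;Make $C:=B\cup T$ a cluster, add $A$ to $O$, and remove $A\cup C$ from $U$.
8. &emsp;Move from $U$ to $O$ each vertex having more than $\Lambda$ covered edges to the vertices clustered so far.
9. Make each remaining vertex of $U$ a singleton cluster. **Return** $O$ and the clusters.

### 3.3 Theoretical analysis of the bi-criteria ratio

Below, $U$ is the set of unprocessed vertices at some time after Line 2. Thus $1-2Y_q>3/k$ for all $q\in U$. We write $\Gamma$ and $d$ for $\Gamma_U$ and $d_U$.

#### 3.3.1 The neighborhood of a vertex

**Lemma 3** Let $v\in U$, and let $W=(w_1,\dots,w_s)$ be a list of distinct vertices of $\Gamma[v]\setminus\{v\}$. Suppose that $w_j\notin B_U(w_i)$ for $i\ne j$, and that
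$$Z_{vw_i}+\sum_{j<i}Z_{w_jw_i}\le1/k\quad\text{for all }i.$$
Then $s\le k-1$. If moreover $W\cap B_U(v)=\varnothing$, then
$$(1-2/k)s\le2Y(W)+2Y_v.$$

**Proof** The hypotheses pass to prefixes of $W$, so it suffices to treat $s\le k$.

Start with $\sigma=(v,w_1,\dots,w_s)$. As long as two vertices $p,q\in W\cup\{v\}$ are twins in $G^+[\sigma]$ and have $d(p,q)>\rho$, append to $\sigma$ a vertex
$$x\in\Gamma[p]\,\triangle\,\Gamma[q]\quad\text{with}\quad\sum_{u\in\sigma}Z_{ux}\le1/k.$$
Each step strictly refines the partition of $W\cup\{v\}$ into twin classes. So whenever a step is required, at most $s-1$ steps have been made, and $|\sigma|\le2s\le2k$.

A suitable $x$ always exists. The set $\Gamma[p]\triangle\Gamma[q]$ has more than $\rho$ elements, and it avoids $\sigma$ because $p$ and $q$ are twins there. The total $Z$-value between this set and $\sigma$ is at most $2k\phi=\rho/k$, so averaging gives $x$.

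The final sequence has length at most $2k+1$. For $q\in\sigma$, let $a_q$ be the right side of its constraint in the last line of Formula (2). Then $a_v=Y_v$, and every $q\in\sigma$ satisfies
$$a_q\le Y_q+1/k,\qquad\text{hence}\qquad1-2a_q>1/k.$$

Any twins $p,q$ that remain in $W\cup\{v\}$ are adjacent and have $d(p,q)\le\rho$, so $p\in B_U(q)$. Therefore no two vertices of $W$ are twins. It follows that $v$ has at most one twin in $W$, and it has none if $W\cap B_U(v)=\varnothing$. Let $W'$ be $W$ with this possible twin removed. Lemma 2, applied to the distribution $(X_{\sigma,D})_D$, gives
$$\sum_{q\in W'\cup\{v\}}(1-2a_q)\le1.$$
Each term exceeds $1/k$, so $|W'|+1<k$ and $s\le k-1$. When $W'=W$, the same inequality yields $\sum_{w\in W}(1-2Y_w-2/k)\le2Y_v$. ■

The case $s=1$ gives the following fact.

**Property 1** A positive edge $(p,q)$ inside $U$ with $d(p,q)>\rho$ is costly or covered.

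We next split a neighborhood into lists to which Lemma 3 applies.

**Lemma 4** Let $v\in U$ and $M=M(U)$. Let $A\subseteq\Gamma[v]\setminus\{v\}$ have no costly edge to $v$. Then $|A|\le(k-1)(M+F)$. If moreover $A\cap B_U(v)=\varnothing$, then
$$(1-2/k)|A|\le2Y(A)+2(M+F)Y_v.$$

**Proof** Open $M+F$ empty lists, and scan $A$ in non-increasing order of $Y$. A list $W$ is *blocked* for the current vertex $x$ if it meets $B_U(x)$, or if $\sum_{w\in W}Z_{wx}>1/(2k)$.

Every earlier vertex $p$ has $Y_p\ge Y_x$. Hence at most $m_U(x)-1\le M-1$ lists are blocked for the first reason. At most $2k\phi=F$ lists are blocked for the second. So some list is unblocked, and we append $x$ to it.

Since $Z_{vx}\le1/(2k)$ for all $x\in A$, each final list satisfies the hypotheses of Lemma 3. Summing its conclusions over the $M+F$ lists proves both claims. ■

#### 3.3.2 One iteration

**Lemma 5** Consider an iteration of Lines 4–8, with $U$ taken at its start.

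(1) Each $q\in C$ has at most $3\rho$ positive edges to $U\setminus(A\cup C)$.

(2) Each $q\in C$ satisfies $|(\Gamma[q]\triangle C)\setminus A|\le6\rho$.

(3) For each $x\in U\setminus(A\cup C)$, at least half of the positive edges from $x$ to $C$ are costly or covered.

**Proof** The vertices of $R=\Gamma[v]\setminus(A\cup B)$ have costly edges to $v$, so $|R|\le F\le\rho$. Hence
$$|\Gamma[q]\setminus(A\cup B)|\le d(q,v)+\rho\quad\text{for }q\in U.\tag{3}$$
Every $q\in C$ has $d(q,v)\le2\rho$, which proves statement (1).

Since $B\subseteq\Gamma[v]$, we also have
$$|\Gamma[x]\cap B|\ge|B|-d(x,v)\quad\text{for }x\in U.\tag{4}$$
Counting the positive edges between $B$ and $T$ by Formulas (3) and (4) gives
$$|T|\,(|B|-2\rho)\le2\rho\,|B|.$$
As $|B|\ge M(U)>6\rho$, we obtain $|T|\le3\rho$. Statement (2) now follows from
$$(\Gamma[q]\triangle C)\setminus A\subseteq(\Gamma[q]\triangle\Gamma[v])\cup R\cup T.$$

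For statement (3), Line 6 implies $d(x,v)>2\rho$. Thus $d(x,b)>\rho$ for every $b\in B$. By Property 1, every positive edge from $x$ to $B$ is costly or covered. If the same holds for the positive edges from $x$ to $T$, we are done. Otherwise Property 1 gives $q\in T$ with $d(x,q)\le\rho$, and so $d(x,v)\le3\rho$. By Formula (4), $x$ then has at least $|B|-3\rho>3\rho\ge|T|$ positive edges to $B$. ■

#### 3.3.3 Outliers and disagreements

**Lemma 6** The returned set satisfies $|O|\le\left(2+\frac8{k-3}\right)r$.

**Proof** Let $O_1$, $O_2$, and $O_3$ be the outliers chosen in Lines 2, 7, and 8, respectively. Let $K$ be the union of the clusters formed in Line 7. These four sets are disjoint. By Line 2,
$$(1-3/k)|O_1|\le2Y(O_1).\tag{5}$$

Consider an iteration, and let $M=M(U)$. The set $B$ contains $M$ vertices of value at least $Y_v$, so $MY_v\le Y(B)$. Also $F=\rho/k\le M/k$. Applying Lemma 4 and summing over the iterations gives
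$$(1-2/k)|O_2|\le2Y(O_2)+2(1+1/k)Y(K).\tag{6}$$

For $x\in O_3$, choose a set $K_x$ of $\Lambda+1$ vertices that were clustered before $x$ was discarded and have covered edges to $x$. Averaging over these edges gives
$$1-2/k\le2Y_x+\frac{2Y(K_x)}{\Lambda+1}.$$
By Lemma 5-(1), each vertex of $K$ belongs to at most $3\rho=\Lambda/k$ of the sets $K_x$. Therefore
$$(1-2/k)|O_3|\le2Y(O_3)+(2/k)Y(K).\tag{7}$$

Formulas (5)–(7) yield
$$|O|\le\frac{2k}{k-3}Y(O)+\frac{2(k+2)}{k-2}Y(K).$$
Both coefficients are at most $2+8/(k-3)$, and $Y(O)+Y(K)\le r$. ■

**Lemma 7** Every non-outlier has at most $24k^3\phi$ disagreements.

**Proof** Fix a non-outlier $q$, and let $U$ be the unprocessed set just before the execution of Line 7 or Line 9 that clusters $q$.

The disagreements between $q$ and non-outliers outside $U$ are its positive edges to earlier clusters. At most $F$ of them are costly. At most $\Lambda$ are covered, since $q$ survived every earlier execution of Line 8. Applying Lemma 5-(3) to each earlier cluster bounds their total number by
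$$2(\Lambda+F)\le6k\rho+\rho.$$

It remains to count disagreements inside $U$. If $q$ is clustered in Line 7, there are at most $6\rho$ by Lemma 5-(2). If $q$ is clustered in Line 9, then $M(U)\le6\rho$. Lemma 4, applied to the non-costly positive edges at $q$, bounds its positive degree in $U$ by
$$F+(k-1)(6\rho+F)=6k\rho-5\rho.$$
In both cases the total is at most $12k\rho=24k^3\phi$. ■

Line 1 ensures $\phi\le\mathrm{OPT}$, and each iteration removes at least one vertex from $U$. Lemmas 6 and 7 therefore give our main result.

**Theorem 1** For every integer $k\ge4$, Algorithm 1 is a deterministic $\left(2+\frac8{k-3},\,24k^3\right)$-bi-criteria approximation algorithm for min-max disagreements with outliers on complete graphs. It runs in time $N^{O(k)}$. For $\varepsilon\in(0,1]$, the choice $k=3+\lceil8/\varepsilon\rceil$ gives the ratio $(2+\varepsilon,O(\varepsilon^{-3}))$.

### 3.4 Lower bound on the outlier factor

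The known reduction from vertex cover to cluster vertex deletion (see Ref. [10]) also applies here.

**Proposition 1** For any finite $\beta$, a polynomial-time $(\alpha,\beta)$-bi-criteria approximation algorithm yields a polynomial-time $\alpha$-approximation for vertex cover.

**Proof** Given a graph $H$, attach a pendant vertex $q'$ to each vertex $q$, and take the result as $G^+$. A vertex cover of $H$ is a deletion set of $G^+$. Conversely, a deletion set meets $\{p',p,q\}$ for each edge $(p,q)$ of $H$. Replacing each pendant vertex in it by its neighbor gives a vertex cover that is no larger.

Run the algorithm for every $r$, and keep the smallest outlier set returned with cost 0. When $r$ is the size of a minimum vertex cover, $\mathrm{OPT}=0$. That run returns a deletion set of size at most $\alpha r$. ■

Under the Unique Games Conjecture, every constant $\alpha<2$ is therefore NP-hard to attain [11]. A recent preprint [12] states the required hardness of vertex cover unconditionally; we do not rely on it.

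## 4 Min-Max Disagreements with Outliers within Ratio $3+\varepsilon$

Fix a rational $\lambda>1$. For a guess $\phi$, put
$$\tau=2\lambda\phi,\qquad h=(\lambda^2+2\lambda)\phi,\qquad\theta=1-1/\lambda.$$

### 4.1 Algorithm

Given $U\subseteq V$, call $q\in U$ *high* if $|\Gamma_U[q]|>h$. The *trial clustering* of $U$, adapted from Ref. [6], is built as follows.

(1) Choose a maximal set of high vertices whose pairwise distances $d_U$ exceed $\tau$. Each such *center* $u$ starts a cluster $C_u$.

(2) A non-center $w$ is *eligible* for a center $u$ if $d_U(u,w)\le\tau$ and, in addition, $w$ is high or $w\in\Gamma_U[u]$. If $w$ is eligible for some center, it joins the cluster of one such center. Otherwise it becomes a singleton.

Let $E_u=\Gamma_U[u]\triangle C_u$. The trial *succeeds* if $|E_u|\le\lambda^2\phi$ for every center $u$.

If the trial fails, we construct a weight vector supported on $U$. Write $\mathbf 1_S$ and $\mathbf 1_q$ for indicator vectors, and define the probability vectors
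$$\pi_{pq}=\frac{\mathbf 1_{\Gamma_U[p]\triangle\Gamma_U[q]}}{d_U(p,q)},\qquad\psi_{pq}=\frac{\mathbf 1_{\Gamma_U[p]}+\mathbf 1_{\Gamma_U[q]}}{|\Gamma_U[p]|+|\Gamma_U[q]|}.$$
The first is used only when $d_U(p,q)>\tau$. Choose a center $u$ with $|E_u|>\lambda^2\phi$. Each $w\in E_u$ falls into one of three cases.

(a) $w\in\Gamma_U[u]\setminus C_u$ and $d_U(u,w)>\tau$. Put $\omega^w=\mathbf 1_w+\pi_{uw}/\theta$.

(b) $w\in\Gamma_U[u]\setminus C_u$ and $d_U(u,w)\le\tau$. Then $w$ is a non-center eligible for $u$, so it joined another center $v$. We have $d_U(w,v)\le\tau<d_U(u,v)$. Put $\omega^w=\mathbf 1_w+\mathbf 1_v+(\pi_{uv}+\psi_{uv})/\theta$.

(c) $w\in C_u\setminus\Gamma_U[u]$. Then $w$ is high and $d_U(u,w)\le\tau$. Put $\omega^w=\mathbf 1_w+\psi_{uw}/\theta$.

Finally, let
$$\omega=\mathbf 1_u+\frac1{(1-\lambda^{-2})|E_u|}\sum_{w\in E_u}\omega^w.\tag{8}$$
We use these vectors in the local ratio method [13].

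**Algorithm 2 Local ratio clustering for a guess $\phi$**

1. Let $U:=V$, and let $b_q:=1$ for all $q\in V$.
2. **While** the trial clustering of $U$ fails, perform Lines 3–4.
3. &emsp;Compute $\omega$ by Formula (8), and let $\mu:=\min\{b_q/\omega_q:\omega_q>0\}$.
4. &emsp;Update $b:=b-\mu\omega$, and remove from $U$ every $q$ with $b_q=0$.
5. **Return** $O:=V\setminus U$ and the successful trial clustering.

### 4.2 Theoretical analysis of the bi-criteria ratio

**Lemma 8** A successful trial clustering has cost at most $h$.

**Proof** By maximality of the set of centers, every high vertex lies in some $C_u$. A vertex outside these clusters is thus a singleton with at most $h$ disagreements. For $w\in C_u$,
$$|\Gamma_U[w]\triangle C_u|\le d_U(w,u)+|E_u|\le\tau+\lambda^2\phi=h.\qquad■$$

**Lemma 9** The vector in Formula (8) satisfies $\omega(V)\le\alpha(\lambda)$. If $V\setminus O^*$ has a clustering of cost at most $\phi$, then $\omega(O^*)\ge1$.

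**Proof** Each $\omega^w$ has total weight at most $2+2/\theta$. Hence
$$\omega(V)\le1+\frac{2+2/\theta}{1-\lambda^{-2}}=\alpha(\lambda).$$

Let $S=U\setminus O^*$, and let $\mathcal C^*$ be the restriction of the given clustering to $S$. We first prove two facts.

*Fact 1. If $p,q\in S$ share a cluster of $\mathcal C^*$ and $d_U(p,q)>\tau$, then $\pi_{pq}(O^*)\ge\theta$.*

Both $\Gamma_S[p]$ and $\Gamma_S[q]$ differ from that cluster in at most $\phi$ vertices. So $d_S(p,q)\le2\phi\le d_U(p,q)/\lambda$, which means $\pi_{pq}(S)\le1/\lambda$.

*Fact 2. Let $p,q\in S$ be high vertices in different clusters $C\ni p$ and $C'\ni q$ of $\mathcal C^*$. If some $x\in C$ has $d_U(x,q)\le\tau$, then $\psi_{pq}(O^*)\ge\theta$.*

We have $|C|+|C'|=|C\triangle C'|\le\phi+d_S(x,q)+\phi\le2\phi+\tau$. Therefore
$$|\Gamma_S[p]|+|\Gamma_S[q]|\le|C|+|C'|+2\phi\le4\phi+\tau=2h/\lambda.$$
Since $p$ and $q$ are high, $\psi_{pq}(S)\le1/\lambda$.

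If $u\in O^*$, the lemma is immediate, so assume $u\in S$. Let $w\in E_u$ be such that $(u,w)$ is not a disagreement of $\mathcal C^*$. We claim that $\omega^w(O^*)\ge1$. This is clear if $w\in O^*$, so let $w\in S$.

- In case (a), $u$ and $w$ share a cluster, and Fact 1 applies to them.
- In case (b), $u$ and $w$ again share a cluster. If $v\in O^*$, the term $\mathbf 1_v$ suffices. If $v$ lies in the cluster of $u$, Fact 1 applies to $u$ and $v$. Otherwise Fact 2 applies with $(p,q,x)=(u,v,w)$.
- In case (c), $u$ and $w$ lie in different clusters, and Fact 2 applies with $(p,q,x)=(u,w,u)$.

At most $\phi<|E_u|/\lambda^2$ edges at $u$ are disagreements. The claim thus covers at least $(1-\lambda^{-2})|E_u|$ vertices $w$, and Formula (8) gives $\omega(O^*)\ge1$. ■

**Theorem 2** For every fixed rational $\lambda>1$, min-max disagreements with outliers on complete graphs have a deterministic polynomial-time $(\alpha(\lambda),\lambda^2+2\lambda)$-bi-criteria approximation algorithm, with $\alpha(\lambda)$ as in Formula (1). In particular, the ratios $(9,8)$ and $(12,6.12)$ are attainable, as is $(O(\varepsilon^{-2}),3+\varepsilon)$ for every fixed $\varepsilon\in(0,1]$.

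**Proof** Run Algorithm 2 for $\phi=0,1,\dots$, and return the first output with $|O|\le\alpha(\lambda)r$. By Lemma 8, it suffices to show that $\phi=\mathrm{OPT}$ passes this test.

Let $O^*$ be an optimal outlier set, and let $\mu_t$ and $\omega^{(t)}$ be the values in iteration $t$. The vector $\sum_t\mu_t\omega^{(t)}$ equals 1 on $O$ and lies in $[0,1]$ everywhere. By Lemma 9,
$$|O|\le\sum_t\mu_t\omega^{(t)}(V)\le\alpha(\lambda)\sum_t\mu_t\omega^{(t)}(O^*)\le\alpha(\lambda)|O^*|\le\alpha(\lambda)r.$$

Each iteration removes a vertex. After scaling $\omega$ to an integer vector of polynomial bit length, an update multiplies the common denominator of $b$ by one entry of that vector. The running time is therefore polynomial.

The three stated ratios follow from $\lambda=2$, $\lambda=5/3$, and $\lambda=1+1/\lceil5/\varepsilon\rceil$. ■

Lemma 9 also permits the usual randomized branching, which respects the outlier budget.

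**Corollary 1** For fixed rational $\lambda>1$, a randomized algorithm with expected running time $\alpha(\lambda)^rN^{O(1)}$ discards at most $r$ vertices. With probability at least $1/2$, its cost is at most $(\lambda^2+2\lambda)\mathrm{OPT}$.

**Proof** For a guess $\phi$, start with $U=V$. Whenever the trial clustering fails, remove one vertex, choosing $q$ with probability $\omega_q/\omega(V)$. Abandon the run if the trial still fails after $r$ removals.

Let $\phi=\mathrm{OPT}$, and let $O^*$ be an optimal outlier set. By Lemma 9, each removed vertex lies in $O^*$ with conditional probability at least $1/\alpha(\lambda)$, and the trial cannot fail once $U\cap O^*=\varnothing$. So a run succeeds with probability at least $\alpha(\lambda)^{-r}$.

Make $\lceil\alpha(\lambda)^r\rceil$ independent runs for each $\phi<N$. Return the cheapest solution found, or all singletons if none is found. With probability at least $1-1/e$, some run with $\phi=\mathrm{OPT}$ succeeds, and Lemma 8 bounds its cost. ■

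## 5 Min-Max Disagreements with Penalties

In the penalty variant of Ref. [8], each vertex $q$ has a penalty $p_q\ge0$, and any set $P$ may be discarded. The objective is the larger of $\max_{q\in P}p_q$ and the cost of the clustering of $V\setminus P$. A direct reduction improves the ratio 21. It uses the deterministic polynomial-time 3-approximation of Cao et al. [6, Corollary 1.2] for min-max disagreements on complete graphs.

**Proposition 2** Min-max disagreements with penalties on complete graphs have a polynomial-time 3-approximation.

**Proof** For each $t\in\{0\}\cup\{p_q:q\in V\}$, discard $P_t=\{q:p_q\le t\}$ and cluster the rest by the algorithm of Ref. [6]. Return the best result.

Let an optimal solution discard $P^*$ and have value $z$. Take $t=\max_{q\in P^*}p_q$, or $t=0$ if $P^*=\varnothing$. Then $t\le z$ and $P^*\subseteq P_t$. By restriction, $V\setminus P_t$ has a clustering of cost at most $z$. The solution for this $t$ has value at most $3z$. ■

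## 6 Conclusion

For min-max disagreements with outliers on complete graphs, a constant disagreement factor is attainable with any fixed outlier factor above 2. Likewise, a constant outlier factor is attainable with any fixed disagreement factor above 3. Two questions remain open.

(1) In each result, the other factor grows as $\varepsilon\to0$. Is there a $(2,O(1))$-bi-criteria approximation, or even a $(2+\varepsilon,3+\varepsilon)$ one?

(2) Our proofs do not cover the one-sided complete bipartite variant of Ref. [8]. What is the best outlier factor there?
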